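\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\tp}{^\top}
\newcommand{\Gc}{\mathcal{G}_\delta}
\newcommand{\Hc}{\mathcal{H}_\delta}
\newcommand{\Dc}{\mathcal{D}_\delta}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Off}{Off}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
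\newtheorem{assumpt}[theo]{Assumption}
\newtheorem{algo}{Algorithm}

\title{Secant-Preconditioned Zeroth-order Proximal Methods\\ for Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+r$ over $\R^n$, where $f$ has a Lipschitz gradient and an $M_f$-Lipschitz Hessian and is known only through its values, and $r$ is convex. Liu, Wang, Xiao and Liu find an $\epsilon$-stationary point with $O(n\epsilon^{-2})$ evaluations. For small $\epsilon$, the best known bound is the $O(n^{3/2}M_f^{1/2}\epsilon^{-3/2})$ of Doikov and Grapiglia. Under the assumptions of Liu et al., we give deterministic methods whose evaluation count has leading term $O(n\Lambda^{1/3}\min\{\Lambda,mM_f\}^{1/6}\epsilon^{-3/2})$. Here $m\le n$ bounds the rank of the convex function $r$, and $\Lambda\le nM_f$ is a nuclear-norm Lipschitz constant of the off-diagonal part of the Hessian. In particular, the leading term is $O(n^{4/3}m^{1/6}\epsilon^{-3/2})$ for every $f$, and $O(n\Lambda^{1/2}\epsilon^{-3/2})$ for every $r$. A variant needs $O(nm^{1/4}\epsilon^{-7/4})$ evaluations. For the $\ell_1$ norm, $m$ can be replaced by the number of coordinates at which strict complementarity nearly fails.
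\end{abstract}

\section{Introduction}

In many simulation and learning problems the loss can be evaluated but not differentiated, and the evaluations dominate the cost of optimization \cite{LMW}. This paper bounds their number for the composite problem
\begin{equation}\label{opt}
\min_{x\in\R^n}\quad h(x):=f(x)+r(x),
\end{equation}
in which $r$ is given explicitly and $f$ is accessed through exact function values. The standing hypotheses are those of \cite{LWXL}.

\begin{assumpt}\label{asp}\mbox{}
\begin{enumerate}
\item $\underline h:=\inf h$ is finite.
\item $f\in C^2(\R^n)$, $\nabla f$ is $L_f$-Lipschitz, and $\nabla^2f$ is $M_f$-Lipschitz in the spectral norm, with $L_f,M_f>0$.
\item $r:\R^n\to\R\cup\{\infty\}$ is proper, closed and convex.
\item The proximal mapping $\prox_{\gamma r}$ can be computed for every $\gamma>0$.
\end{enumerate}
\end{assumpt}

We fix a starting point $x_0\in\dom r$ and write $\Delta:=h(x_0)-\underline h$.

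\subsection{Existing Works}

Liu, Wang, Xiao and Liu \cite{LWXL} observed that the points of a central-difference gradient also reveal the diagonal of the Hessian, and used this diagonal as a preconditioner. Their main theorem gives $O(\epsilon^{-2})$ iterations and $O(n\epsilon^{-2})$ evaluations, the same order as without preconditioning. The framework of Liu and Fan \cite{LF} has the same worst-case order. Doikov and Grapiglia \cite{DG} combined finite differences with the lazy Hessians of \cite{DCJ} and obtained $O(n^{3/2}\epsilon^{-3/2})$ evaluations. To our knowledge, the smaller of these two bounds is the best available for \eqref{opt}.

More is known when $r=0$. Li and Lin \cite{LL} need $O(\epsilon^{-7/4})$ gradients. Adil, Bullins, Sidford and Zhang \cite{ABSZ} precondition an accelerated method with an old Hessian and need $\tilde O(n+n^{1/3}\epsilon^{-3/2})$ gradients, and Chen, Liu, Luo and Zhang \cite{CLLZ} remove the logarithms. Quasi-Newton methods with global nonconvex rates appear in \cite{JMP,CJW,MP}, and decay of the Hessian spectrum is exploited in \cite{LZXYF}. The exponent $3/2$ cannot be lowered even with exact derivatives \cite{CDHS20}, and Wu et al.\ \cite{Wu} show this already in logarithmic dimension when only $M_f$ is prescribed.

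Acceleration does not extend automatically to $r\neq0$. Hamaguchi, Marumo and Takeda \cite{HMT} prove that, in high dimension, deterministic methods need $\Omega(\epsilon^{-2})$ gradients even for a quadratic on a known polytope. They also prove an $\Omega(\epsilon^{-2})$ lower bound on proximal calls, and match it by a method that uses $O(\epsilon^{-3/2})$ exact Hessians.

\subsection{Motivation}

The method of \cite{DG} periodically recomputes the whole Hessian, and it treats every direction as one in which $r$ may be nonsmooth. Two parameters measure how much of this work is needed.

The diagonal of the Hessian comes with the gradient, so only the off-diagonal part $\Off(\nabla^2f)$ has to be tracked. Let $\norm{\cdot}_*$ be the nuclear norm, and let $\Lambda\ge M_f$ be any constant with
\begin{equation}\label{eq:Lambda}
\norm{\Off(\nabla^2f(x)-\nabla^2f(y))}_*\le\Lambda\norm{x-y}\qquad\text{for all }x,y.
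\end{equation}
This is no extra assumption. Since $\norm{\Off(X)}_*\le\sqrt n\norm{X}_F\le n\norm{X}$, the value $\Lambda=nM_f$ is always valid.

Next, let $\Xc$ be the subspace parallel to the affine hull of $\dom r$. Let $\Wc\subseteq\Xc$ be the subspace of directions in which $r$ is affine, so that for some $a\in\Wc$,
\begin{equation}\label{eq:affine}
r(x+w)=r(x)+\inner{a,w}\qquad\text{for all }x\in\R^n,\ w\in\Wc.
\end{equation}
Put $\Uc:=\Xc\cap\Wc^\perp$. The number $\rank r:=\dim\Uc$ is the rank of the convex function $r$ \cite[Section 8]{Roc}. We regard $\Uc$, $\Wc$ and $a$ as part of the description of $r$, and let $m$ be an integer with $\max\{1,\rank r\}\le m\le n$. For instance, the indicator of $m$ linear inequalities and any number of linear equations has rank at most $m$.

\subsection{Contribution}

The table lists the leading terms of the evaluation counts, up to absolute constants.

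\begin{center}
\begin{tabular}{ll}
\toprule
Liu et al.\ \cite{LWXL} & $nL_f\Delta\,\epsilon^{-2}$\\
Doikov and Grapiglia \cite{DG} & $n^{3/2}M_f^{1/2}\Delta\,\epsilon^{-3/2}$\\
\midrule
Theorem \ref{th:one} & $n\Lambda^{1/2}\Delta\,\epsilon^{-3/2}$\\
Theorem \ref{th:two}(i) & $n\Lambda^{1/3}(mM_f)^{1/6}\Delta\,\epsilon^{-3/2}\ \le\ n^{4/3}m^{1/6}M_f^{1/2}\Delta\,\epsilon^{-3/2}$\\
Theorem \ref{th:two}(ii) & $nL_f^{1/2}(mM_f)^{1/4}\Delta\,\epsilon^{-7/4}$\\
\bottomrule
\end{tabular}
\end{center}

The first method keeps the $O(n)$ evaluations per iteration of \cite{LWXL} and lowers the iteration count from $O(\epsilon^{-2})$ to $O(\epsilon^{-3/2})$. It needs neither $M_f$ nor $\Lambda$. The second method brings acceleration to composite problems, at the price of a small power of $m$. Corollary \ref{cor:l1} extends it to the $\ell_1$ norm, which has full rank.

The better of our two $\epsilon^{-3/2}$ terms never exceeds that of \cite{DG} in order. It is of smaller order whenever $m=o(n)$ \emph{or} $\Lambda=o(nM_f)$. If both parameters are of maximal order, we only match \cite{DG}.

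Several ingredients are borrowed. These are the diagonal estimate \cite{LWXL}, Powell's symmetric Broyden (PSB) update \cite{Pow}, learning curvature from rejected steps \cite{JJM}, preconditioning with an inaccurate Hessian \cite{ABSZ}, and accelerating until negative curvature appears \cite{CDHS17}. Counting proximal calls separately follows \cite{HMT}. Chebyshev polynomials and Schur complements are classical. We add a nuclear-norm analysis of pairs of PSB updates, and a linear solver that behaves as if it had a spectrally accurate preconditioner without ever forming one.

\subsection{Organization}

Section \ref{sec:alg} describes the methods and Section \ref{sec:conv} proves their complexity bounds. Section \ref{sec:ex} computes $\Lambda$ and $m$ for some problem classes, and Section \ref{sec:end} concludes.

\section{Secant-Preconditioned Zeroth-order Proximal Methods}\label{sec:alg}

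\subsection{Basic notations and preliminaries}

The symbol $\norm{\cdot}$ denotes the Euclidean and spectral norms, $e_i$ is the $i$-th coordinate vector, and $\Off(X):=X-\Diag(X)$. The orthogonal projector onto a subspace $\Vc$ is $\Pi_\Vc$. For symmetric $X$, we write $X_\Wc$ for the operator $\Pi_\Wc X$ on $\Wc$. All constants hidden in $O(\cdot)$ are absolute.

For a unit vector $v$, the PSB correction is $\Gamma(y,v):=yv\tp+vy\tp-\inner{y,v}vv\tp$. Direct computation gives, for symmetric $X$,
\begin{equation}\label{eq:psb}
\Gamma(y,v)v=y,\qquad \norm{\Gamma(y,v)}_*\le2\norm{y},\qquad X-\Gamma(Xv,v)=(I-vv\tp)X(I-vv\tp).
\end{equation}
If $Q$ is an orthogonal projector, averaging $X$ with $(2Q-I)X(2Q-I)$ gives the pinching inequality
\begin{equation}\label{eq:pinch}
\norm{X}_*\ge\norm{QXQ}_*+\norm{(I-Q)X(I-Q)}_*.
\end{equation}

Each algorithm fixes a resolution $\omega>0$ and sets $\delta:=\omega/(2n^{3/2})$. We use three finite-difference formulas, each costing $O(n)$ evaluations:
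\begin{align*}
\Gc(x)&:=\sum_{i=1}^n\frac{f(x+\delta e_i)-f(x-\delta e_i)}{2\delta}\,e_i,\\
\Hc(x)&:=\sum_{i=1}^n\frac{f(x+\delta e_i)+f(x-\delta e_i)-2f(x)}{\delta^2}\,e_ie_i\tp,\\
\Dc(x,v)&:=\sum_{i=1}^n\frac{f(x+\delta v+\delta e_i)-f(x+\delta v)-f(x+\delta e_i)+f(x)}{\delta^2}\,e_i.
\end{align*}

\subsection{Stationarity condition}

\begin{defin}
A point $x$ is \emph{$\epsilon$-stationary} if $\dist(0,\partial h(x))\le\epsilon$, where $\partial h=\nabla f+\partial r$.
\end{defin}

The criterion in \cite{LWXL} uses $\mathcal P_\gamma(x):=(x-\prox_{\gamma r}(x-\gamma\nabla f(x)))/\gamma$. Ours implies it.

\begin{lem}
If $x$ is $\epsilon$-stationary, then $\norm{\mathcal P_\gamma(x)}\le\epsilon$ for every $\gamma>0$.
\end{lem}
\begin{proof}
For $\xi\in\partial r(x)$ we have $x=\prox_{\gamma r}(x+\gamma\xi)$. Nonexpansiveness gives $\norm{\mathcal P_\gamma(x)}\le\norm{\nabla f(x)+\xi}$.
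\end{proof}

\subsection{Algorithm development}

Both methods keep a symmetric matrix $B$ that estimates the Hessian at a base point $z$. When the base point \emph{moves} from $z$ to $z'$, we set
\begin{equation}\label{eq:move}
B\leftarrow B+\Hc(z')-\Hc(z).
\end{equation}

\paragraph{Probes.}
A \emph{session} is a sequence of probes at a fixed base point $z$, starting from $\Vc=\{0\}$. Probing a vector $w\in\Vc$ does nothing. To \emph{probe} $w\notin\Vc$, compute
\[
v:=\frac{\Pi_{\Vc^\perp}w}{\norm{\Pi_{\Vc^\perp}w}},\qquad y:=\Pi_{\Vc^\perp}\big(\Dc(z,v)-Bv\big),
\]
and then set $B\leftarrow B+\Gamma(y,v)$ and $\Vc\leftarrow\Vc+\R v$. A \emph{double probe} of $w\notin\Vc$ in a subspace $\mathcal Y$ first probes $w$, obtaining $v$ and $y$, and then probes the \emph{residual} $\hat y:=\Pi_{\mathcal Y}y$. A \emph{full start} is a session at $x_0$ that probes $e_1,\dots,e_n$. It costs $O(n^2)$ evaluations.

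\paragraph{Proximal paths.}
Let $\chi=\chi_0+\psi$, where $\chi_0$ is quadratic with $\norm{\nabla^2\chi_0}\le\beta$, $\beta>0$, and $\psi$ is closed, convex and finite at $0$. The \emph{proximal path} of $\chi$ is the polygonal line through
\[
u_0=0,\qquad u_{j+1}=\prox_{\psi/\beta}\big(u_j-\nabla\chi_0(u_j)/\beta\big).
\]
The segment $\zeta_j:=u_{j+1}-u_j$ is \emph{short} if $\norm{\zeta_j}\le\epsilon/(4\beta)$, and \emph{long} otherwise. It supplies the subgradient $\xi_j:=-\nabla\chi_0(u_j)-\beta\zeta_j\in\partial\psi(u_{j+1})$.

The first method is a trust-region scheme that probes only after a failed step.

\begin{algo}\label{alg:one}
Choose a symmetric $B=B_0$ and set $\rho_0:=\omega:=\epsilon/(128L_f)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Replace by $0$ every eigenvalue of $B$ of modulus greater than $3L_f$.
\item Let $q(s):=\inner{\Gc(x_k),s}+\frac12\inner{Bs,s}+r(x_k+s)-r(x_k)$. Follow the proximal path of $q$ with $\beta=32L_f$ until one of two events occurs.
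\begin{enumerate}
\item[(a)] A length $\rho_k$ has been covered on long segments. Let $s$ be the point reached.
\item[(b)] The next segment $\zeta_j$ is short. Let $s$ be its endpoint.
\end{enumerate}
\item In case (b), return $x_k+s$ if $\norm{\Gc(x_k+s)+\xi_j}\le3\epsilon/4$.
\item In case (a), the iteration \emph{succeeds} if $h(x_k+s)\le h(x_k)-\epsilon\rho_k/16$. Then move to $x_{k+1}:=x_k+s$ by \eqref{eq:move} and set $\rho_{k+1}:=2\rho_k$.
\item Otherwise the iteration \emph{fails}. In a new session at $x_k$, make a double probe of $s$ in $\R^n$. Set $x_{k+1}:=x_k$ and $\rho_{k+1}:=\rho_k/2$.
\end{enumerate}
\end{algo}

The second method eliminates the variables in $\Wc$ by an accelerated linear solver. It has an integer parameter $d\ge1$ and uses
\begin{equation}\label{eq:par}
\rho:=\sqrt{m\epsilon/M_f},\qquad \ell:=M_f\rho,\qquad \lambda:=d^2\ell/12,\qquad \omega:=\min\{\rho,\ \epsilon/(32L_f)\}.
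\end{equation}
Note that $\ell\rho=m\epsilon$. The method runs in \emph{phases}, each of which is one session. A phase first probes a basis of $\Uc$, and afterwards only vectors of $\Wc$. Thus $\Vc=\Uc\oplus\Kc$ for a growing subspace $\Kc\subseteq\Wc$. The phase also keeps a symmetric operator $F$ on $\Wc$, initially zero.

\paragraph{The routine $\mathrm{Solve}(c)$ for $c\in\Wc$.}
Repeat the following round.
\begin{enumerate}
\item[S1.] Let $\hat P:=B_\Wc+F+(8\ell+2\lambda)I$. If $\hat P$ is invertible, set $w:=\hat P^{-1}c$. Otherwise take $w\ne0$ in its kernel.
\item[S2.] If $w\in\Kc$, set $\hat y:=0$. Otherwise make a double probe of $w$ in $\Wc$, obtaining $v$ and $\hat y$, and if $\norm{\hat y}\le\lambda$ set $F\leftarrow F-\Gamma(\hat y,v)$.
\item[S3.] If some unit vector $\bar v\in\Kc$ has $\inner{B\bar v,\bar v}\le-8\ell$, \emph{interrupt} the phase.
\item[S4.] If $\norm{\hat y}\le\lambda$, return $w$.
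\end{enumerate}
A round with $\norm{\hat y}>\lambda$ is called a \emph{rejection}.

\paragraph{The approximate inverse.}
Let $U_{d-1}$ be the Chebyshev polynomial of the second kind, and define
\[
\phi(t):=\frac{U_{d-1}(\sqrt t)^2}{d^2},\qquad p(t):=\frac{1-t\phi(t)}{1-t}=\sum_{j=0}^{d-1}p_jt^j.
\]
Both are polynomials, because $U_{d-1}^2$ is even and $\phi(1)=1$. For $b\in\Wc$, the routine $\mathrm{Inv}(b)$ returns $\sum_{j<d}p_jw_j$, where
\[
w_0:=\mathrm{Solve}(b),\qquad w_{j+1}:=w_j-\mathrm{Solve}\big((B_\Wc+8\ell I)w_j\big).
\]
It makes $d$ calls of Solve.

\begin{algo}\label{alg:two}
Start from $z=x_0$ and a symmetric $B$, and repeat the following phase.
\begin{enumerate}
\item Open a session at $z$, set $x:=z$ and $F:=0$, and probe a basis $(u^i)$ of $\Uc$. Define a linear map $Y:\Uc\to\Wc$ by $Yu^i:=\mathrm{Inv}(\Pi_\Wc Bu^i)$.
\item Let $g:=\Gc(x)$. For $u\in\Uc$ put
\begin{gather*}
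b(u):=a+\Pi_\Wc(g+Bu),\qquad w(u):=-\mathrm{Inv}(b(0))-Yu,\qquad s(u):=u+w(u),\\
\chi(u):=\inner{g,u}+\tfrac12\inner{(B+8\ell I)u,u}+\tfrac12\inner{b(u),w(u)}+r(x+u)-r(x).
\end{gather*}
\item If $\norm{s(0)}\ge\rho$, set $s:=\rho\,s(0)/\norm{s(0)}$. Otherwise follow the proximal path of $\chi$ until $\norm{s(u)}=\rho$ or a short segment has been completed, and set $s:=s(u)$.
\item If $\norm{s}\le\epsilon/(32\ell)$, return $x+s$. Otherwise set $x\leftarrow x+s$. If the steps of this phase have total length less than $\rho$, go to Step 2.
\item Move the base point to $x$ by \eqref{eq:move}.
\end{enumerate}
After an interruption, replace $x$ by whichever of $x\pm\rho\bar v$ has the smaller value of $h$, and go to Step 5.
\end{algo}

Step 3 evaluates no values of $f$. The quadratic part of $\chi$ is explicit, so a valid $\beta$ is available. By \eqref{eq:affine}, the function $\psi(u):=r(x+u)-r(x)$ on $\Uc$ satisfies $\prox_{\gamma\psi}(u)=\Pi_\Uc(\prox_{\gamma r}(x+u)-x)$.

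\section{Convergence Properties}\label{sec:conv}

Assumption \ref{asp} holds throughout this section. We first bound the errors of the finite differences.

\begin{lem}\label{le:fd}
For every $x$ and every unit vector $v$,
\begin{gather*}
\norm{\Gc(x)-\nabla f(x)}\le L_f\omega,\qquad \norm{\Hc(x)-\Diag(\nabla^2f(x))}_*\le M_f\omega/2,\\
\norm{\Dc(x,v)-\nabla^2f(x)v}\le M_f\omega/(2n).
\end{gather*}
\end{lem}
\begin{proof}
The $i$-th coefficients of the three formulas are the averages
\[
\frac12\int_{-1}^1\partial_if(x+t\delta e_i)\,dt,\quad
\int_{-1}^1(1-|t|)\,\partial_{ii}f(x+t\delta e_i)\,dt,\quad
\int_0^1\!\!\int_0^1e_i\tp\nabla^2f(x+t'\delta v+t\delta e_i)v\,dt'dt.
\]
Their errors are at most $L_f\delta$, $M_f\delta$ and $M_f\delta$. The three norms are therefore at most $\sqrt nL_f\delta$, $nM_f\delta$ and $\sqrt nM_f\delta$.
\end{proof}

The next lemma shows that the inexact probes of a session are exact for one nearby matrix.

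\begin{lem}\label{le:session}
For every session at $z$ there is a symmetric $H$ with $\norm{H-\nabla^2f(z)}_*\le M_f\omega$ and the following properties.
\begin{enumerate}
\item[(i)] At all times $E:=H-B$ vanishes on $\Vc$, and each probe computes $y=Ev$.
\item[(ii)] No probe increases $\norm{E}$ or $\norm{E}_*$.
\item[(iii)] A double probe with residual $\hat y$ decreases $\norm{E}_*$ by at least $\norm{\hat y}$.
\end{enumerate}
\end{lem}
\begin{proof}
The session produces at most $n$ orthonormal vectors $v_1,v_2,\dots$. Let $\Pi_i$ project onto the orthogonal complement of $v_1,\dots,v_{i-1}$, and define
\[
\eta_i:=\Pi_i\big(\Dc(z,v_i)-\nabla^2f(z)v_i\big),\qquad H:=\nabla^2f(z)+\sum_i\Gamma(\eta_i,v_i).
\]
The bound on $H-\nabla^2f(z)$ follows from \eqref{eq:psb} and Lemma \ref{le:fd}. The vector $\Gamma(\eta_j,v_j)v_i$ is a multiple of $v_j$ for $j<i$, equals $\eta_i$ for $j=i$, and is zero for $j>i$. Hence $\Pi_iHv_i=\Pi_i\Dc(z,v_i)$.

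Suppose that $E$ vanishes on $\Vc$ before $v_i$ is added. By symmetry, $Ev_i=\Pi_iEv_i=y$. By \eqref{eq:psb}, the probe replaces $E$ by $(I-v_iv_i\tp)E(I-v_iv_i\tp)$. Induction proves (i) and (ii).

For (iii), let $Q$ project onto the one or two directions added by the double probe. Then $E$ becomes $(I-Q)E(I-Q)$. Since $\hat y-Q\hat y$ lies in the old $\Vc$, which is orthogonal to $Ev$,
\[
\norm{\hat y}^2=\inner{\hat y,Ev}=\inner{\hat y,QEQv}\le\norm{\hat y}\norm{QEQ}_*.
\]
Now apply \eqref{eq:pinch}.
\end{proof}

We measure the quality of $B$ by the potential $\Phi:=\norm{\nabla^2f(z)-B}_*$, where $z$ is the current base point.

\begin{lem}\label{le:pot}
\begin{enumerate}
\item[(i)] A move from $z$ to $z'$ increases $\Phi$ by at most $\Lambda\norm{z'-z}+M_f\omega$.
\item[(ii)] A session increases $\Phi$ by at most $2M_f\omega-\sum\norm{\hat y}$, the sum being over its double probes. After a full start, $\Phi\le M_f\omega$.
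\item[(iii)] Step 1 of Algorithm \ref{alg:one} does not increase $\Phi$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows from \eqref{eq:Lambda} and Lemma \ref{le:fd}, and part (ii) from Lemma \ref{le:session}. For (iii), let $v$ be a unit eigenvector of $B$ whose eigenvalue exceeds $3L_f$ in modulus. Write $X=\nabla^2f(z)$ and $\Pi=I-vv\tp$. Removing the eigenvalue turns $B$ into $\Pi B\Pi$. By \eqref{eq:psb},
\[
\norm{X-\Pi B\Pi}_*=\norm{\Pi(X-B)\Pi+\Gamma(Xv,v)}_*\le\norm{\Pi(X-B)\Pi}_*+2L_f.
\]
Since $|\inner{(X-B)v,v}|\ge2L_f$, the right side is at most $\norm{X-B}_*$ by \eqref{eq:pinch}. Repeat this for each such eigenvalue.
\end{proof}

\begin{lem}\label{le:path}
On a proximal path, $\chi(u_j+t\zeta_j)\le\chi(u_j)-\frac{t\beta}2\norm{\zeta_j}^2$ for $t\in[0,1]$. If $\zeta_j$ is short, then $\norm{\nabla\chi_0(u_{j+1})+\xi_j}\le\epsilon/2$.
\end{lem}
\begin{proof}
Convexity gives $\psi(u_j+t\zeta_j)-\psi(u_j)\le t\inner{\xi_j,\zeta_j}$. Adding the Taylor bound for $\chi_0$ shows that $\chi$ changes by at most $(-t+t^2/2)\beta\norm{\zeta_j}^2$. The second claim follows from $\nabla\chi_0(u_{j+1})+\xi_j=(\nabla^2\chi_0-\beta I)\zeta_j$.
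\end{proof}

In Algorithm \ref{alg:one}, a failure at a small radius exposes a large error in $B$.

\begin{lem}\label{le:fail}
In Algorithm \ref{alg:one}, $\rho_k\ge\rho_0$ for all $k$. A successful iteration increases $\Phi$ by at most $2\Lambda\rho_k$. A failed iteration has $s\neq0$ and increases $\Phi$ by at most $4\Lambda\rho_k-\epsilon/(16\rho_k)$.
\end{lem}
\begin{proof}
Assume inductively that $\rho_k\ge\rho_0=\omega$. For a success we have $\norm s\le\rho_k$, so Lemma \ref{le:pot} gives the claim.

Consider a failure. Write $x=x_k$ and $\sigma:=\norm{(\nabla^2f(x)-B)s}/\norm{s}$, with $\sigma:=0$ if $s=0$. We have $\norm{B}\le3L_f$, and the gradient errors are at most $\epsilon/128$.

In case (a), $\norm{s}\le\rho_k$, and $q(s)\le-\epsilon\rho_k/8$ by Lemma \ref{le:path}. Failure gives $h(x+s)-h(x)-q(s)>\epsilon\rho_k/16$. Hence
\[
\frac{\epsilon\rho_k}{32}<f(x+s)-f(x)-\inner{\nabla f(x),s}-\tfrac12\inner{Bs,s}
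\le\min\Big\{2L_f\rho_k^2,\ \frac{\sigma\rho_k^2}2+\frac{M_f\rho_k^3}6\Big\}.
\]
In case (b), a short segment has length at most $\rho_0$, so $\norm{s}\le2\rho_k$. Failure and Lemma \ref{le:path} give $\norm{\Gc(x+s)-\Gc(x)-Bs}>\epsilon/4$. Hence
\[
\frac\epsilon8<\norm{\nabla f(x+s)-\nabla f(x)-Bs}\le\min\{8L_f\rho_k,\ 2\sigma\rho_k+2M_f\rho_k^2\}.
\]
In both cases $s\neq0$, $\rho_k>2\rho_0$ and $\sigma>\epsilon/(16\rho_k)-M_f\rho_k$. In particular $\rho_{k+1}\ge\rho_0$. By Lemma \ref{le:session}, the residual of the double probe has norm at least $\sigma-M_f\omega$. By Lemma \ref{le:pot}, $\Phi$ increases by at most $3M_f\omega-\sigma\le4\Lambda\rho_k-\epsilon/(16\rho_k)$.
\end{proof}

\begin{theo}\label{th:one}
Let Assumption \ref{asp} hold and put $\tau:=\norm{\nabla^2f(x_0)-B_0}_*$. For every $\epsilon>0$, Algorithm \ref{alg:one} returns an $\epsilon$-stationary point at an iteration
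\[
N\le\min\left\{\frac{4096L_f\Delta}{\epsilon^2},\ \
\frac{573\sqrt\Lambda\,\Delta}{\epsilon^{3/2}}+\frac{46\sqrt{\tau\Delta}}{\epsilon}+\log_2\Big(1+\frac{2048L_f\Delta}{\epsilon^2}\Big)\right\}.
\]
It uses $O(n(N+1))$ values of $f$ and $O(1+L_f\Delta\epsilon^{-2})$ proximal mappings.
\end{theo}
\begin{proof}
A returned point is $\epsilon$-stationary by Step 3 and Lemma \ref{le:fd}. Suppose that iterations $0,\dots,N-1$ do not return, and split them into the successes $\mathcal S$ and the failures $\mathcal F$. Put $R:=16\Delta/\epsilon$. Step 4 gives $\sum_{\mathcal S}\rho_k\le R$. The radius rule gives
\[
0\le\rho_N-\rho_0=\sum_{\mathcal S}\rho_k-\frac12\sum_{\mathcal F}\rho_k,\qquad |\mathcal S|-|\mathcal F|=\log_2\frac{\rho_N}{\rho_0}\ge0.
\]
Thus $\sum_{\mathcal F}\rho_k\le2R$ and $\rho_N\le\rho_0+R$. Moreover $N\le2|\mathcal S|\le2R/\rho_0$, which is the first bound.

Since $\Phi\ge0$, summing Lemma \ref{le:fail} yields $\frac\epsilon{16}\sum_{\mathcal F}\rho_k^{-1}\le\tau+10\Lambda R$. By the Cauchy--Schwarz inequality,
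\[
|\mathcal F|^2\le\Big(\sum_{\mathcal F}\rho_k\Big)\Big(\sum_{\mathcal F}\frac1{\rho_k}\Big)\le\frac{512\,\tau\Delta}{\epsilon^2}+\frac{81920\,\Lambda\Delta^2}{\epsilon^3}.
\]
The second bound follows from $N=2|\mathcal F|+\log_2(\rho_N/\rho_0)$.

Each iteration uses $O(n)$ values of $f$. Long segments are longer than $\rho_0$, so iteration $k$ uses at most $2\rho_k/\rho_0$ proximal mappings. The total over $k\le N$ is at most $2+8R/\rho_0$.
\end{proof}

After a full start we have $\tau\le\Lambda\rho_0$, and $\rho_0\le R$ unless $N=0$. The term in $\tau$ is then absorbed, and the number of evaluations is
\[
O\Big(n\sqrt\Lambda\,\Delta\,\epsilon^{-3/2}+n^2+n\log(1+L_f\Delta\epsilon^{-2})\Big).
\]

We turn to Algorithm \ref{alg:two}. Fix a phase, let $H$ be its matrix from Lemma \ref{le:session}, and put $A:=H_\Wc+8\ell I$. Although $B$ may be far from $H$, all calls of Solve invert one fixed operator close to $A$.

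\begin{lem}\label{le:solve}
Every call of Solve ends. There is a symmetric operator $D$ on $\Wc$ with $0\preceq D\preceq4\lambda I$ such that, whenever $\mathrm{Solve}(c)$ returns $w$ during the phase, we have $w\in\Kc$ and $(A+D)w=c$. At that moment $A$ is positive definite on $\Kc$.
\end{lem}
\begin{proof}
A round is repeated only after a rejection, and a rejection enlarges $\Kc$. So every call ends.

In S2, the vectors $v$ and $\hat y$ are orthogonal to the old $\Kc$ and lie in the new one. The corrections $\Gamma(\hat y,v)$ subtracted from $F$ therefore act on mutually orthogonal subspaces. Each has norm at most $2\lambda$, so the final value $\bar F$ of $F$ satisfies $\norm{\bar F}\le2\lambda$. Set $D:=\bar F+2\lambda I$.

Consider a round with $\norm{\hat y}\le\lambda$, and let $B$, $F$, $\Kc$ denote the values at its start. Write $w=w'+\alpha v$ with $w'\in\Kc$, taking $\alpha=0$ if $w\in\Kc$. Lemma \ref{le:session}(i) gives $\Pi_\Wc(H-B)w=\alpha\hat y$. The corrections of later rounds annihilate $w$, so $(\bar F-F)w=-\alpha\hat y$. Adding the two identities gives $(A+D)w=\hat Pw$.

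Since $B=H$ on the probed subspace, S3 interrupts exactly when $A$ is not positive definite on the updated $\Kc$, which contains $w$. If $\hat P$ is singular, then $w\neq0$ and $\inner{Aw,w}\le\inner{(A+D)w,w}=0$, so S3 interrupts. A returned $w$ therefore satisfies $(A+D)w=\hat Pw=c$.
\end{proof}

\begin{lem}\label{le:inv}
Consider any moment of a phase at which a call of Inv has just returned. There is a symmetric operator $S\succeq0$ on $\Wc$ such that every call $\mathrm{Inv}(b)$ made so far in the phase has returned $Sb$. For every $b$ in the span of these inputs,
\[
\norm{b-ASb}\le\ell\norm{Sb}.
\]
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{eq:poly}
0\le\phi(t)\le3p(t)/d^2\qquad\text{for }t\in[0,1].
\end{equation}
Let $t=\cos^2\vartheta$ with $0<\vartheta<\pi/2$, and put $\alpha=d\vartheta$. Then $(1-t)\phi(t)=\sin^2\alpha/d^2$, and
\[
(1-t)p(t)=1-\frac{\sin^2\alpha}{d^2\tan^2\vartheta}\ge1-\frac{\sin^2\alpha}{\alpha^2}\ge\frac{\sin^2\alpha}3.
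\]
The last inequality is clear for $\alpha\ge\pi/2$. For $\alpha<\pi/2$ it follows from
\[
\frac1{\sin^2\alpha}-\frac1{\alpha^2}=\sum_{j\neq0}\frac1{(\alpha-j\pi)^2}\ge2\sum_{j\ge1}\frac1{(j\pi)^2}=\frac13.
\]
Continuity at the endpoints completes the proof of \eqref{eq:poly}.

By Lemma \ref{le:solve}, $A$ is positive definite on the current $\Kc$. Hence $A':=A+\gamma\Pi_{\Wc\cap\Kc^\perp}$ is positive definite on $\Wc$ for large $\gamma$, and it agrees with $A$ on $\Kc$. Put
\[
P:=A'+D,\qquad T:=P^{-1}D=I-P^{-1}A',\qquad S:=p(T)P^{-1}.
\]
All outputs of Solve so far lie in $\Kc$, so each call $\mathrm{Solve}(c)$ has returned $P^{-1}c$. Also $(B_\Wc+8\ell I)w_j=A'w_j$. Thus $w_j=T^jP^{-1}b$ and $\mathrm{Inv}(b)=Sb\in\Kc$. In particular, $ASb=A'Sb$ on the span of the inputs.

The operator $T$ is self-adjoint for $\inner{x,y}_P:=\inner{Px,y}$, with spectrum in $[0,1]$. Moreover $S=P^{-1/2}p(P^{-1/2}DP^{-1/2})P^{-1/2}$ is symmetric, and $S\succeq0$ by \eqref{eq:poly}. With $\bar b:=P^{-1}b$,
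\[
b-A'Sb=P\big(I-(I-T)p(T)\big)\bar b=D\phi(T)\bar b.
\]
Using $D^2\preceq4\lambda D$ and then \eqref{eq:poly}, we obtain
\[
\norm{b-A'Sb}^2\le4\lambda\inner{T\phi(T)^2\bar b,\bar b}_P
\le\frac{36\lambda}{d^4}\inner{Tp(T)^2\bar b,\bar b}_P
=\frac{36\lambda}{d^4}\inner{DSb,Sb}\le\frac{144\lambda^2}{d^4}\norm{Sb}^2.
\]
The last coefficient equals $\ell^2$ by \eqref{eq:par}.
\end{proof}

\begin{prop}\label{pr:phase}
A phase at $z\in\dom r$ either returns an $\epsilon$-stationary point, or ends at a point $z'$ with $h(z')\le h(z)-\epsilon\rho/32$. All its iterates lie in $\dom r$ and within distance $2\rho$ of $z$. If it has $J$ rejections, it uses $O(n(md+J))$ values of $f$ and increases $\Phi$ by at most $5\Lambda\rho-\lambda J$.
\end{prop}
\begin{proof}
Every step starts at a point $x$ with $\norm{x-z}<\rho$ and has length at most $\rho$. On the ball of radius $2\rho$ around $z$,
\begin{equation}\label{eq:ball}
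\norm{\nabla^2f-H}\le2M_f\rho+M_f\omega\le3\ell.
\end{equation}

\emph{The model.} Consider an uninterrupted step from $x$, and let
\[
q(s):=\inner{g,s}+\tfrac12\inner{(H+8\ell I)s,s}+r(x+s)-r(x).
\]
We have $Bu=Hu$ on $\Uc$. By Lemma \ref{le:inv}, $w(u)=-Sb(u)$, and $\nu(u):=b(u)+Aw(u)$ satisfies $\norm{\nu(u)}\le\ell\norm{w(u)}\le\ell\norm{s(u)}$. Expanding $q$ with \eqref{eq:affine} gives
\begin{equation}\label{eq:value}
q(s(u))=\chi(u)+\tfrac12\inner{\nu(u),w(u)}.
\end{equation}
Since $S$ is symmetric, the quadratic part of $\chi$ has gradient $\Pi_\Uc(g+(H+8\ell I)s(u))$. We also have
\[
\nu(u)=a+\Pi_\Wc\big(g+(H+8\ell I)s(u)\big),\qquad \partial r(x+s(u))=\partial\psi(u)+a+\Xc^\perp.
\]
Therefore
\begin{equation}\label{eq:sub}
\partial\chi(u)+\nu(u)\subseteq\partial q(s(u)).
\end{equation}

\emph{The step.} We claim that $q(s)\le\frac\ell2\norm{s}^2$. If $\norm{s(0)}\ge\rho$, then $s=tw(0)$ with $0<t\le1$, and
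\[
q(s)=(t-t^2/2)\inner{b(0),w(0)}+\tfrac{t^2}2\inner{\nu(0),w(0)}\le\tfrac\ell2\norm{s}^2,
\]
because $S\succeq0$. Otherwise the path is followed only inside the ball $\norm{u}\le\rho$, where $\chi$ is bounded below, so Step 3 ends by Lemma \ref{le:path}. That lemma also gives $\chi(u)\le\chi(0)\le0$, and the claim follows from \eqref{eq:value}.

Recall that $\norm{g-\nabla f(x)}\le\epsilon/32$. Suppose that $\norm{s}\le\epsilon/(32\ell)=\rho/(32m)$. Then the path ended with a short segment. By Lemma \ref{le:path}, \eqref{eq:sub} and \eqref{eq:ball},
\[
\dist(0,\partial h(x+s))\le\frac\epsilon2+(1+8+3)\ell\norm{s}+\frac\epsilon{32}<\epsilon.
\]
If instead $\norm{s}>\epsilon/(32\ell)$, then \eqref{eq:ball} and the claim give
\[
h(x+s)-h(x)\le q(s)-4\ell\norm{s}^2+\tfrac32\ell\norm{s}^2+\frac\epsilon{32}\norm{s}
\le-2\ell\norm{s}^2+\frac\epsilon{32}\norm{s}\le-\frac\epsilon{32}\norm{s}.
\]
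So a phase has at most $32m$ steps, and steps of total length at least $\rho$ decrease $h$ by at least $\epsilon\rho/32$.

\emph{Interruptions.} Here $\bar v\in\Wc$ and $\inner{H\bar v,\bar v}\le-8\ell$. By \eqref{eq:affine} and \eqref{eq:ball},
\[
\tfrac12\big(h(x+\rho\bar v)+h(x-\rho\bar v)\big)-h(x)\le-\tfrac52\ell\rho^2\le-\epsilon\rho.
\]

\emph{Cost.} There are at most $m$ initial probes, $32m$ gradient estimates and $33m$ calls of Inv. Hence there are at most $33md+J$ rounds, each costing $O(n)$ evaluations. By Lemma \ref{le:pot}, the session and the final move increase $\Phi$ by at most $3M_f\omega+2\Lambda\rho-\lambda J\le5\Lambda\rho-\lambda J$.
\end{proof}

\begin{theo}\label{th:two}
Let Assumption \ref{asp} hold and let $\max\{1,\rank r\}\le m\le n$.
\begin{enumerate}
\item[(i)] Let $\Lambda\in[mM_f,nM_f]$ satisfy \eqref{eq:Lambda}, and take $d=\lceil(\Lambda/(mM_f))^{1/3}\rceil$. For every $\epsilon>0$, Algorithm \ref{alg:two} with a full start returns an $\epsilon$-stationary point after
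\[
O\Big(n^2+n\Lambda^{1/3}(mM_f)^{1/6}\Delta\,\epsilon^{-3/2}\Big)
\]
evaluations of $f$. The choice $\Lambda=nM_f$ is always valid and gives $O(n^2+n^{4/3}m^{1/6}M_f^{1/2}\Delta\,\epsilon^{-3/2})$.
\item[(ii)] Let $0<\epsilon\le\min\{L_f^2/(mM_f),\,(M_f\Delta^2/m)^{1/3}\}$. Take $d=\lceil(24L_f/\ell)^{1/2}\rceil$, and set $B=0$ at the start of each phase. Then Algorithm \ref{alg:two} returns an $\epsilon$-stationary point after
\[
O\Big(nL_f^{1/2}(mM_f)^{1/4}\Delta\,\epsilon^{-7/4}\Big)
\]
evaluations of $f$.
\end{enumerate}
\end{theo}
\begin{proof}
By Proposition \ref{pr:phase}, the number $N$ of phases satisfies
\[
N\le1+\frac{32\Delta}{\epsilon\rho}=1+32\sqrt{M_f/m}\;\Delta\,\epsilon^{-3/2}.
\]

(i) Initially $\Phi\le M_f\omega\le\Lambda\rho$. Since $\Phi\ge0$, the total number of rejections is at most
\[
\frac{6\Lambda\rho N}{\lambda}=\frac{72\Lambda N}{M_fd^2}\le72\,mdN.
\]
The total cost is therefore $O(n^2+nmdN)$. The result follows from $md\le2m^{2/3}(\Lambda/M_f)^{1/3}\le2n$.

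(ii) The conditions on $\epsilon$ say that $\ell\le L_f$ and $\epsilon\rho\le\Delta$. By Lemma \ref{le:session}, every residual satisfies $\norm{\hat y}\le\norm{H}\le L_f+\ell\le\lambda$. So there are no rejections, and the cost is
\[
O(nmdN)=O\Big(nm\sqrt{L_f/\ell}\;\frac{\Delta}{\epsilon\rho}\Big).
\]
Substituting \eqref{eq:par} completes the proof.
\end{proof}

For the $\ell_1$ norm, only the coordinates at which strict complementarity nearly fails need to be counted in $m$.

\begin{coro}\label{cor:l1}
Let Assumption \ref{asp} hold with $r=\mu\norm{\cdot}_1$ and $\mu>0$. Let $1\le m\le n$ and $\epsilon\le mL_f^2/M_f$, and put $\theta:=4L_f\sqrt{m\epsilon/M_f}$. Suppose that every $\theta$-stationary point $x$ has at most $m$ indices $i$ with
\[
|[x]_i|\le\theta/L_f\qquad\text{and}\qquad|\partial_if(x)|\ge\mu-\theta.
\]
Then a modification of Algorithm \ref{alg:two} satisfies both parts of Theorem \ref{th:two} with this $m$.
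\end{coro}
\begin{proof}
We have $\theta=4L_f\rho$ and $\epsilon\le L_f\rho$. Before each phase, take \emph{preliminary steps} $x\leftarrow\prox_{r/L_f}(x-\Gc(x)/L_f)$, updating $B$ by \eqref{eq:move}. Stop after the first step of length at most $\rho$.

The gradient error is at most $\epsilon/32$. As in Lemma \ref{le:path}, a preliminary step of length $t$ decreases $h$ by at least $L_ft^2/2-\epsilon t/32$, and its endpoint is $(2L_ft+\epsilon/32)$-stationary. A step with $t>\rho$ thus gains at least $\epsilon t/4$. The last step loses at most $\epsilon^2/(2048L_f)\le\epsilon\rho/64$, and it ends at a $\theta$-stationary point $z$. Define
\[
I_+:=\{i:|[z]_i|>4\rho\},\qquad I_0:=\{i:[z]_i=0,\ |[\Gc(z)]_i|<\mu-3L_f\rho\}.
\]
Every other index has $|[z]_i|\le\theta/L_f$ and $|\partial_if(z)|\ge\mu-\theta$. For $[z]_i\ne0$ this follows from stationarity, and for $[z]_i=0$ from the gradient error. There are at most $m$ such indices.

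Run the phase with the regularizer $r_z$ obtained from $r$ by imposing $[x]_i=0$ on $I_0$ and replacing $|[x]_i|$ by $\operatorname{sign}([z]_i)[x]_i$ on $I_+$. Its rank is at most $m$. Proposition \ref{pr:phase} applies, as its proof does not use a lower bound on the objective.

Let $x\in\dom r_z$ with $\norm{x-z}\le2\rho$. The signs on $I_+$ are unchanged, and $|\partial_if(x)|<\mu$ on $I_0$. Hence $f+r_z$ and $h$ have the same value at $x$, and their subdifferentials at $x$ have the same distance from $0$. The conclusions of the proposition therefore hold for $h$.

It follows that there are $O(1+\Delta/(\epsilon\rho))$ phases and preliminary steps, and that the latter have total length $O(\rho+\Delta/\epsilon)$. By Lemma \ref{le:pot}, they add $O(\Lambda(\rho+\Delta/\epsilon))$ to $\Phi$. The counts in the proof of Theorem \ref{th:two} thus change only by constant factors.
\end{proof}

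\section{Examples}\label{sec:ex}

We report no numerical experiments. The following examples show what the bounds give for common problem classes.

\paragraph{Linear models with separable penalties.}
Let $f(x)$ be a quadratic plus $\sum_i\varphi_i([x]_i)+\sum_jf_j(\inner{a_j,x})$, where each $\varphi_i''$ is $c_0$-Lipschitz and $f_j''$ is $c_j$-Lipschitz. Since $\norm{\Off(X)}_*\le2\norm{X}_*$, we may take
\[
M_f\le\Lambda=c_0+2\sum_jc_j\norm{a_j}^3.
\]
Consider the sigmoid classification problem of \cite{LWXL} with features of norm at most one. There $\Lambda=O(1)$, and $B_0=\Hc(x_0)$ gives $\tau=O(1)$. For every convex $r$, Algorithm \ref{alg:one} needs $O(n\epsilon^{-3/2})$ evaluations. The bounds of \cite{LWXL} and \cite{DG} for this class are $O(n\epsilon^{-2})$ and $O(n^{3/2}\epsilon^{-3/2})$.

\paragraph{Unknown sparsity.}
Suppose that, in some unknown orthonormal basis, all Hessians share a symmetric pattern with at most $k$ nonzeros per row. Row $i$ then depends only on the coordinates in its pattern $I_i$. Bounding the nuclear norm by the sum of the row norms gives
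\[
\norm{\nabla^2f(x)-\nabla^2f(y)}_*\le M_f\sum_i\norm{[x-y]_{I_i}}\le\sqrt{nk}\,M_f\norm{x-y}.
\]
So $\Lambda=2\sqrt{nk}\,M_f$ is valid, and the leading term in Theorem \ref{th:one} is $O(n^{5/4}k^{1/4}\epsilon^{-3/2})$ evaluations.

\paragraph{Few constraints or penalized features.}
Let $r(x)=\tilde r(Cx)$ plus the indicator of an affine subspace, where $C\in\R^{m\times n}$ and $\tilde r$ is closed and convex. Then $\rank r\le m$. For fixed $m$ and arbitrary $f$, Theorem \ref{th:two} gives $O(n^2+n^{4/3}\epsilon^{-3/2})$ and $O(n\epsilon^{-7/4})$ evaluations. These are $n$ times the gradient counts that \cite{CLLZ} and \cite{LL} prove for $r=0$.

\section{Conclusion}\label{sec:end}

Under the assumptions of \cite{LWXL}, an $\epsilon$-stationary point of \eqref{opt} can be found deterministically with an evaluation count whose leading term is $O(n\Lambda^{1/3}\min\{\Lambda,mM_f\}^{1/6}\Delta\epsilon^{-3/2})$. The gain has a computational price. Both methods store an $n\times n$ matrix, and for Algorithm \ref{alg:two} we have shown only that the number of proximal mappings is finite. We have not proved lower bounds in $m$ or $\Lambda$, nor treated noisy function values. Both are natural next steps.

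\end{document}
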